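# The Price of Approximation in Reinforcement Learning with an Infinite Set of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent interacts, without resets, with an arbitrary history-dependent environment. It is given countably many finite state representations, none of which need be Markov. We determine how much reward it must lose. If some model is Markov up to Hellinger error $\varepsilon$, the worst-case loss per step is of order $\varepsilon\sum_{n\le \varepsilon^{-2}}\psi(n)n^{-3/2}$, where $\psi(n)$ is the span of the optimal $n$-step value. One algorithm attains this, up to regret $\tilde O(\sqrt T)$, without knowing the model, $\varepsilon$ or $\psi$. A matching lower bound holds for every growth rate of $\psi$. No finite underlying MDP, diameter or bias span is needed. As an application, consider noisy environments whose dependence on events more than $k$ steps old decays at a regular rate $v_k$. Their minimax regret is $\Theta(Tv_{\log T})$ if and only if $\sum_k v_k/\sqrt k<\infty$.

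## 1 Introduction

**Motivation.** Nguyen, Maillard, Ryabko and Ortner [NMRO13] showed that an agent can compete with a countable set of state representations, provided that one of them is exactly Markov and has finite diameter. They obtained regret of order $T^{2/3}$. They asked for order $\sqrt T$, and for a way to replace the Markov model by approximations.

The second question concerns the main reason for having infinitely many models. Longer contexts and larger automata usually describe an environment better and better, but never exactly. The usual analysis multiplies the error of a model by a diameter or a bias span. The diameter of the contexts of length $k$ is typically exponential in $k$, and the bias span of the environment can be infinite. That analysis may therefore give nothing, even when the errors tend to zero.

**Contributions.** (1) We give an algorithm, `RAMS` (Risk-Averse Model Selection), with a regret bound for every environment and every countable model set. (2) We show that the approximation term of this bound is optimal up to an absolute constant. (3) We prove that under fading memory this term is linear in the model error, even if the bias span is infinite. (4) We obtain the minimax regret for environments with long memory. For decay $k^{-a}$ it is $\Theta(T/\log^aT)$ when $a>1/2$, and $\Theta(T)$ when $a<1/2$.

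**Related work.** For finite sets containing a Markov model, regret of order $\sqrt T$ was proved in [MNOR13, OPL+19]. The closest work is [OMR14]. It treats finitely many approximations of a finite MDP of diameter $D$, loses $D$ times the $\ell_1$-error per step, and leaves infinite sets open. The bounds of [DVZ22] concern one representation and require a finite reward averaging time. Finite windows have been analyzed under finite order [FMVW10], filter stability [KY23] and exponentially decaying memory [LK26]. Asymptotic results for countably many fully specified environments appear in [RH08].

Several ingredients have earlier sources. Selection by promised reward comes from [MNOR13], guessing the model error from [OMR14], and count doubling from [JOA10]. Penalized worst-case planning is classical [HS01], and bonuses proportional to inverse counts appear in [LO25]. Our sum of value spans is the analogue, for control, of the condition in the central limit theorem of Maxwell and Woodroofe [MW00]. Lemma 1 adapts their comparison of martingales across dyadic scales. For processes without actions, Hellinger estimates on blocks and the role of the exponent $1/2$ are known from the theory of $g$-measures [JO03, JOP12, BHS18, BCJO23]. Our lower bounds use weighted majorities as in [BK93], and Theorem 4(c) is a variant of the construction in [BHS18].

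## 2 Preliminaries

**Agent-environment setup.** The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite, and $A:=|\mathcal A|$. The history $h_0$ is empty. At step $t$ the agent picks $a_t$. The environment draws $(o_t,r_t)$ from a law that depends arbitrarily on $(h_{t-1},a_t)$, and $h_t:=h_{t-1}a_to_tr_t$. Let $\mathcal H$ be the set of histories that have positive probability under some policy. Let $\nu(h,a)$ be the law, on $\mathcal R\times\mathcal H$, of the reward and the next history.

We write $pW$ for the mean of a function $W$ under a law $p$, and $\mathrm{sp}(W):=\sup W-\inf W$. The Hellinger distance is $d(p,q):=\|\sqrt p-\sqrt q\|_2$. Its square is at most $2$, at most the Kullback–Leibler divergence, convex, subadditive over products, and nonincreasing under maps. Put $\mathbb D:=\{1,2,4,\dots\}$.

**State representation functions (models).** A model $\phi$ maps histories to a finite set $\mathcal S_\phi$. Let $\nu^\phi(h,a)$ be the image of $\nu(h,a)$ on $\mathcal R\times\mathcal S_\phi$. The *error* of $\phi$ is
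$$\varepsilon(\phi):=\sup\big\{d\big(\nu^\phi(h,a),\nu^\phi(h',a)\big):\ h,h'\in\mathcal H,\ \phi(h)=\phi(h'),\ a\in\mathcal A\big\}.$$
Markov models are those with error zero.

**Value span.** Let $V_n(h)$ be the largest expected reward that a policy can collect in $n$ steps from $h$. Define
$$\psi(n):=\max\Big\{1,\ \max_{m\le n}\mathrm{sp}(V_m)\Big\},\qquad \sigma(x):=\sum_{n\in\mathbb D,\ n\le x}\frac{\psi(n)}{\sqrt n}.$$
The sequence $\sup V_n$ is subadditive and $\inf V_n$ is superadditive. Hence $\rho^\star:=\lim_n\frac1n\sup V_n$ exists, and $\inf V_n\le n\rho^\star\le\sup V_n$. In particular,
$$|V_n(h)-n\rho^\star|\le\psi(n)\quad\text{for all }h\in\mathcal H.\tag{1}$$

### 2.1 Problem description

The agent is given models $\Phi=\{\phi_1,\phi_2,\dots\}$ with $S_j:=|\mathcal S_{\phi_j}|$ states. It knows nothing about the environment or the errors. Its regret is measured against the best history-dependent policy that knows the environment:
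$$\Delta(T):=V_T(h_0)-\sum_{t=1}^Tr_t.$$
Our upper bounds also hold with $T\rho^\star$ in place of $V_T(h_0)$. We abbreviate $w_j:=j^2S_j^2A|\mathcal R|$.

## 3 Algorithms

### 3.1 Risk-averse planning

For $\lambda>0$ and bounded $W$, let
$$\mathsf R_\lambda(p,W):=\inf_q\{qW+\lambda\, d^2(q,p)\},$$
where $q$ ranges over all laws on the domain of $W$. This functional is monotone in $W$ and commutes with adding constants. Moreover,
$$\inf W\le \mathsf R_\lambda(p,W)\le\inf W+2\lambda,\tag{2}$$
$$\mathsf R_\lambda(p,W)\le \mathsf R_{2\lambda}(p',W)+2\lambda\, d^2(p,p'),\tag{3}$$
$$\mathsf R_\lambda(p,W)\le-\lambda\log p\big(e^{-W/\lambda}\big).\tag{4}$$
Here (2) uses $d^2\le2$, and (3) uses the triangle inequality. For (4), take $q\propto pe^{-W/\lambda}$ and bound $d^2$ by $\mathrm{KL}(q\|p)$.

The planner receives a horizon $\ell$, a parameter $\lambda$, laws $\hat p(s,a)$ on $\mathcal R\times\mathcal S_\phi$, and numbers $b(s,a)\in[0,2]$. Write $r+U$ for the function $(r,s')\mapsto r+U(s')$, and set
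$$(\hat{\mathcal T}U)(s):=\max_a\big\{\mathsf R_{2\lambda}(\hat p(s,a),r+U)+4\lambda b(s,a)\big\}.$$
The planner computes $U_i:=\hat{\mathcal T}^i0$ for $i\le\ell$. It returns
$$g:=\tfrac1\ell\min_sU_\ell(s),\qquad U:=\max_{0\le i<\ell}(U_i-ig),$$
together with a policy $\pi$ attaining the maximum in $\hat{\mathcal T}U$.

Monotonicity gives $\hat{\mathcal T}U\ge g+\max_{1\le i\le\ell}(U_i-ig)$, and we have $U_\ell-\ell g\ge U_0$. By (2), every $U_i$ has span at most $12\lambda$. Therefore
$$g+U\le\hat{\mathcal T}U,\qquad \mathrm{sp}(U)\le12\lambda.\tag{5}$$

### 3.2 The `RAMS` algorithm

**Algorithm description.** The algorithm restarts in episodes of doubling length. A *candidate* consists of a model, a risk parameter $\lambda$, and an allowance $\kappa$ for the error of the model. Each candidate promises a reward per step, and the one that promises most is played. Its *debt* is the sum of its promises minus its rewards. A candidate whose debt exceeds its budget is discarded. Each candidate uses only the steps of the current episode at which it was active.

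> **Algorithm 1** `RAMS`
>
> **Require:** $\Phi$, confidence parameter $\delta\in(0,1)$.
>
> **For** episodes of length $\ell=2,4,8,\dots$, with $L:=7\log(\ell/\delta)$:
>
> 1. Create all candidates $(j,\lambda,\kappa)$ with $\lambda\in\mathbb D$, $\lambda\le\sqrt\ell/w_j$ and $\kappa\in\{1,\frac12,\frac14,\dots,\frac1\ell\}$. Each has counts $N(s,a)=0$, debt $0$, and budget $B:=40\lambda S_j^2A|\mathcal R|L^2$.
> 2. For each candidate, run the planner with the empirical laws $\hat p(s,a)$ and with $b(s,a):=\min\{2,S_j|\mathcal R|L/N(s,a)\}$. If $N(s,a)=0$, use an arbitrary law and $b(s,a)=2$. The candidate's promise is $\min\{1,g-\kappa\}$.
> 3. Start a *run*: follow the policy $\pi$ of a candidate with the largest promise. After each step, add the promise minus the reward to its debt.
> 4. End the run if the debt exceeds $B$, and discard the candidate. Also end it if some pair $(s,a)$ has been visited $\max\{1,N(s,a)\}$ times in this run. Then update the candidate's counts and empirical laws, and return to line 2.
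>
> The episode stops after $\ell$ steps. While there is no candidate, act arbitrarily.

## 4 Performance bounds

The main result makes no assumption on the environment.

**Theorem 1.** *There is an absolute constant $C$ such that, in every environment, the following holds for `RAMS` with probability at least $1-\delta$. For all $T$, all $j$, and all $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon(\phi_j)$, writing $\sigma:=\sigma(\varepsilon^{-2})$,*
$$\Delta(T)\le C\Big(\sigma\varepsilon\,T+\sigma^2w_j\sqrt T+\sqrt T\log^3\tfrac{2T}{\delta}\Big).$$

**Remark.** If $\psi(n)=o(n)$, then $\varepsilon\,\sigma(\varepsilon^{-2})\to0$ as $\varepsilon\to 0$. The regret is then sublinear whenever $\inf_j\varepsilon(\phi_j)=0$.

If the environment has a Markov model of diameter $D\ge1$, in $\Phi$ or not, then $\psi(n)\le\min\{n,D\}$ and $\sigma\le7\sqrt D$. The loss per step is $O(\varepsilon\sqrt D)$. Since [OMR14] measures errors in $\ell_1$, its bound is not comparable with this one in general. If $\phi_j$ is itself Markov, as in [NMRO13], the choice $\varepsilon=T^{-1/2}$ gives regret $\tilde O(Dw_j\sqrt T)$, which is polynomial in $j$.

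The first term of Theorem 1 cannot be improved, whatever the growth of $\psi$.

**Theorem 2.** *Let $\Psi$ be concave and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(1)=1$. For each $\varepsilon\in(0,1]$ there is a model $\phi$ with the following property. For every learner there is an environment with $\psi\le\Psi$ and $\varepsilon(\phi)\le\varepsilon$ in which, almost surely,*
$$\liminf_{T\to\infty}\frac{\Delta(T)}T\ \ge\ \frac{\varepsilon}{96}\sum_{n\in\mathbb D,\ n\le\varepsilon^{-2}}\frac{\Psi(n)}{\sqrt n}.$$

Concavity is no restriction. The function $\psi$ is nondecreasing and subadditive, so it is within a factor $2$ of its least concave majorant.

**Fading memory.** Let $\phi^{(k)}(h)$ be the last $k$ steps of $h$, or all of $h$ if it is shorter. Its error $\mathrm{var}_k:=\varepsilon(\phi^{(k)})$ measures how much the law of the next observation and reward depends on older events. It is nonincreasing in $k$. Let $D_k$ bound the expected time that a suitable policy needs to produce any given feasible window of length $k$, starting from any history.

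**Theorem 3.** *If $k\in\mathbb D$ satisfies $\sum_{n\in\mathbb D,\,n\ge k}\sqrt n\,\mathrm{var}_n\le10^{-5}$, then $\sigma(\infty)\le9(k+D_k)$.*

Such a $k$ exists exactly when $\sum_n\mathrm{var}_n/\sqrt n<\infty$. The diameter of one coarse window then controls the price of approximation for all models, whether they are windows or not.

**Minimax regret.** Let $1\ge v_1\ge v_2\ge\dots>0$ tend to zero, with $\inf_kv_{2k}/v_k>0$. Let $\mathcal E(v)$ be the class of environments with binary actions, observations and rewards such that $\mathrm{var}_k\le v_k$ for all $k\ge1$ and every pair $(o,r)$ always has probability at least $1/16$. Let $\mathfrak R_T(v)$ be the minimax expected regret over $\mathcal E(v)$.

**Theorem 4.**

*(a) If $\sum_kv_k/\sqrt k<\infty$, then $\mathfrak R_T(v)=\Theta(Tv_{\lceil\log T\rceil})$. This rate is attained, without knowledge of $v$, by `RAMS` with $\phi_j=\phi^{(j)}$ and $\delta=1/T$.*

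*(b) If $\sum_kv_k/\sqrt k=\infty$, then $\mathfrak R_T(v)/(Tv_{\lceil\log T\rceil})\to\infty$.*

*(c) If $v_k\sqrt{k/\log\log k}\to\infty$, then $\mathfrak R_T(v)=\Theta(T)$.*

Part (a) covers environments with infinite bias span. For example, let $v_k=k^{-a}$ with $1/2<a<1$, and let the first action $a_1=\pm1$ set the mean reward at each step $t$ to $\frac12+\frac14a_1v_t$. Then $\psi(n)$ has order $n^{1-a}$.

## 5 Proof of Theorem 1

**Overview.** We first bound the harm that an adversary with a limited Hellinger budget can do to an optimal policy. It follows that a suitable candidate always promises nearly $\rho^\star$. We then show that this candidate is never discarded. So every active candidate promises nearly $\rho^\star$, and the total shortfall is bounded by the budgets.

### 5.1 Stability of the optimal value

If $\mathrm{sp}(W)\le M$, then
$$|pW-qW|\le2\,d(p,q)\sqrt{\mathrm{Var}_qW}+M\,d^2(p,q).\tag{6}$$
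To see this, multiply the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ by $W-qW$, sum, and apply Cauchy–Schwarz.

A *perturbed path with horizon $m$* is an adapted process with values $(r_t,\tilde h_t)\in\mathcal R\times\mathcal H$, started at a given $\tilde h_0$. At time $t<m$, let $a_{t+1}$ be an optimal first action for $V_{m-t}(\tilde h_t)$, and put $\nu_t:=\nu(\tilde h_t,a_{t+1})$. The conditional law $q_t$ of $(r_{t+1},\tilde h_{t+1})$ is arbitrary. In particular, $\tilde h_{t+1}$ need not extend $\tilde h_t$.

**Lemma 1.** *Let $n\in\mathbb D$, $N:=\min\{m,n\}$ and $K:=\sqrt n\,\sigma(n)+\psi(m)$. Every perturbed path with horizon $m$ satisfies*
$$\mathbb E\Big[\sum_{t=1}^Nr_t+V_{m-N}(\tilde h_N)\Big]\ge V_m(\tilde h_0)-1000K(\sqrt\beta+\beta),\qquad \beta:=\mathbb E\sum_{t<N}d^2(q_t,\nu_t).$$

*Proof.* Write $n=2^I$ and $\bar V_u:=V_u-u\rho^\star$. We follow the path with one countdown for each level $i=0,\dots,I+1$:

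- For $i\le I$, put $u_i(t):=2^i-(t\bmod 2^i)$ and $\psi_i:=\psi(2^i)$.
- At the top level, put $u_{I+1}(t):=m-t$ and $\psi_{I+1}:=\max\{\psi(n),\psi(m)\}$.

Then $1\le\psi_0\le\dots\le\psi_{I+1}\le K$. For $t<N$ define
$$Y_{i,t}:=\bar V_{u_i(t)}(\tilde h_t),\qquad W_{i,t}:=r_{t+1}-\rho^\star+\bar V_{u_i(t)-1}(\tilde h_{t+1}).$$
By (1), both values of $\bar V$ are at most $\psi_i$ in absolute value. Decompose
$$W_{i,t}-Y_{i,t}=\xi_{i,t}-\gamma_{i,t}+e_{i,t},\tag{7}$$
where
$$\xi_{i,t}:=W_{i,t}-q_tW_{i,t},\qquad\gamma_{i,t}:=Y_{i,t}-\nu_tW_{i,t},\qquad e_{i,t}:=q_tW_{i,t}-\nu_tW_{i,t}.$$
The $\xi_{i,t}$ are martingale differences. Bellman's equation gives $\gamma_{i,t}\ge0$, and the choice of actions gives $\gamma_{I+1,t}=0$.

Let $z_i^2:=\mathbb E\sum_t\xi_{i,t}^2$ and $z:=\max_iz_i$. By (6) and Cauchy–Schwarz, at every level
$$\mathbb E\sum_t|e_{i,t}|\le Q:=2z\sqrt\beta+3K\beta.$$
Summing (7) at the top level shows that the expectation in the lemma is at least $V_m(\tilde h_0)-Q$. It remains to bound $Q$.

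The same sum gives $\mathbb E\sum_{t=1}^N(\rho^\star-r_t)\le2K+Q$. At a level $i\le I$, the terms $\bar V$ in (7) telescope within each of at most $n2^{-i}$ blocks of length $2^i$. Hence
$$G_i:=\mathbb E\sum_t\gamma_{i,t}\le2\psi_i\,n2^{-i}+2K+2Q,\qquad G_{I+1}=0.\tag{8}$$

We now compare levels $i$ and $i+1$. Put $X_t:=Y_{i+1,t}-Y_{i,t}$ and $X'_t:=W_{i+1,t}-W_{i,t}$. The rewards cancel, so both are at most $2\psi_{i+1}$ in absolute value. Also $X'_t=X_{t+1}$, except at the end of a block of level $i$. By (7), the conditional mean of $X'_t$ is $X_t+\alpha_t$, where
$$|\alpha_t|\le\gamma_{i,t}+\gamma_{i+1,t}+|e_{i,t}|+|e_{i+1,t}|.$$
Consequently
$$\mathbb E(\xi_{i+1,t}-\xi_{i,t})^2=\mathbb E\big[X_t'^2-(X_t+\alpha_t)^2\big]\le\mathbb E\big[X_t'^2-X_t^2+4\psi_{i+1}|\alpha_t|\big].$$
Sum over $t$, telescope within blocks, and use (8):
$$\begin{aligned}\mathbb E\sum_t(\xi_{i+1,t}-\xi_{i,t})^2&\le4\psi_{i+1}^2n2^{-i}+4\psi_{i+1}(G_i+G_{i+1}+2Q)\\&\le16\psi_{i+1}^2n2^{-i}+25\psi_{i+1}(K+Q).\end{aligned}$$
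With $x_i:=\psi_{i+1}\sqrt{n2^{-i}}$, the triangle inequality yields
$$z_{i+1}\le z_i+4x_i+5\sqrt{\psi_{i+1}(K+Q)}.$$

We have $z_0\le\sqrt n\le K$ and $\sum_{i\le I}x_i\le(\sqrt2+1)K$. By Cauchy–Schwarz,
$$\sum_{i\le I}\sqrt{\psi_{i+1}}\le\Big(\sum_{i\le I}x_i\Big)^{1/2}\Big(\sum_{i\le I}\sqrt{2^i/n}\Big)^{1/2}\le3\sqrt K.$$
Thus $z\le26K+15\sqrt{KQ}$. Substituting into the definition of $Q$ gives
$$Q\le52K\sqrt\beta+30\sqrt{K\beta Q}+3K\beta\le52K\sqrt\beta+\tfrac12Q+453K\beta.$$
So $Q\le1000K(\sqrt\beta+\beta)$. □

For bounded functions $U$ on $\mathcal H$, let $(\mathcal T_\lambda U)(h):=\max_a\mathsf R_\lambda(\nu(h,a),r+U)$. Put $\tilde U_i:=\mathcal T_\lambda^i0$.

**Lemma 2.** *If $n\in\mathbb D$ and $\lambda\ge4000\sqrt n\,\sigma(n)$, then $\tilde U_\ell\ge\ell(\rho^\star-\lambda/n)$ for every multiple $\ell$ of $n$.*

*Proof.* Fix $\tilde h_0$ and $\eta>0$. Build a perturbed path with horizon $n$ in which $q_t$ attains the infimum in $\mathsf R_\lambda(\nu_t,r+\tilde U_{n-t-1})$ up to $\eta$. Then
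$$\tilde U_n(\tilde h_0)\ge\mathbb E\sum_{t=1}^nr_t+\lambda\beta-n\eta.$$
Put $\Sigma:=\sqrt n\,\sigma(n)$, which is at least $\psi(n)$. Apply Lemma 1 with $K\le2\Sigma$, together with (1) and $\sqrt\beta\le\frac14+\beta$. The right side is at least
$$n\rho^\star-501\Sigma+(\lambda-4000\Sigma)\beta-n\eta.$$
Hence $\tilde U_n\ge n\rho^\star-\lambda$. This bound can be iterated, because $\mathcal T_\lambda$ is monotone and commutes with adding constants. □

### 5.2 Performance guarantee for approximate models

Consider a candidate with model $\phi=\phi_j$, and write $s_t:=\phi(h_t)$. Call $h\in\mathcal H$ *compatible* with a state $s$ if $\phi(h)=s$ or $s\notin\phi(\mathcal H)$. Every state has a compatible history. At each step where the candidate is active, with current value function $U$, put
$$Z_t:=\mathsf R_{4\lambda}\big(\nu^\phi(h_{t-1},a_t),r+U\big)-r_t-U(s_t).$$

**Lemma 3.** *With probability at least $1-\delta$, every candidate of every episode has the following two properties. All partial sums of its $Z_t$ are at most $4\lambda L$. Whenever it plans,*
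$$d^2\big(\hat p(s,a),\nu^\phi(h,a)\big)\le2\varepsilon(\phi)^2+2b(s,a)\tag{9}$$
*for all $s$, all $a$, and all $h$ compatible with $s$.*

*Proof.* By (4), $\exp(\sum Z_t/4\lambda)$ is a supermartingale. Ville's inequality shows that the first property fails with probability at most $e^{-L}$.

Fix a pair $(s,a)$ and an outcome $(r,s')$. Let $c_t$ count the outcome over the candidate's visits to $(s,a)$ up to time $t$. Let $m_t$ be the sum of its conditional probabilities at these visits. For every $x>0$, the process $x^{c_t}e^{(1-x)m_t}$ is a supermartingale.

Given $c\in\{1,\dots,\ell\}$, put $m_\pm:=(\sqrt c\pm\sqrt L)^2$, using $m_-$ only if $c>L$. Take $x=c/m_\pm$, and note that
$$c\log(c/m)+m-c\ge(\sqrt c-\sqrt m)^2.$$
So the corresponding supermartingale exceeds $e^L$ if $c_t=c$ and $m_t>m_+$, or if $c_t=c$ and $m_t<m_-$. For $c=0$, use the supermartingale $\mathbb 1\{c_t=0\}e^{m_t}$. Therefore $(\sqrt{c_t}-\sqrt{m_t})^2\le L$ throughout the episode, except with probability $2(\ell+1)e^{-L}$.

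Summing over outcomes gives $d^2(\hat p(s,a),\bar p)\le b(s,a)$, where $\bar p$ is the average of the conditional laws at the visits. Convexity gives $d(\bar p,\nu^\phi(h,a))\le\varepsilon(\phi)$. This proves (9) for visited pairs. For unvisited pairs it is trivial, since $b=2$.

An episode has at most $\sum_j(\sqrt\ell/w_j)\,\ell\,S_j^2A|\mathcal R|\le2\ell^{3/2}$ choices of candidate, pair and outcome. Its failure probability is thus at most $2\ell^{3/2}(2\ell+3)e^{-L}\le\delta/\ell$. These bounds sum to $\delta$. □

We work on the event of Lemma 3 for the rest of this section.

**Lemma 4.** *Let $n\in\mathbb D$ satisfy $n\le\ell$ and $n\,\varepsilon(\phi_j)^2\le1$. Suppose that $(j,\lambda,\kappa)$ is a candidate with $\lambda\ge4000\sqrt n\,\sigma(n)$ and $\kappa=8\lambda/n$. Then it always promises at least $\rho^\star-13\lambda/n$, and it is never discarded.*

*Proof.* *The promise.* We show by induction on $i$ that
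$$U_i(s)\ge\tilde U_i(h)-4i\lambda/n\quad\text{whenever $h$ is compatible with $s$.}$$
This is clear for $i=0$. For a compatible pair and any action $a$, (3) and (9) give
$$U_{i+1}(s)\ge\mathsf R_\lambda\big(\nu^\phi(h,a),r+U_i\big)-4\lambda/n.$$

Any law $q$ on $\mathcal R\times\mathcal S_\phi$ lifts to a law on $\mathcal R\times\mathcal H$, as follows. If $(r,s')$ has positive probability under $\nu^\phi(h,a)$, spread its $q$-mass according to the conditional law of $\nu(h,a)$ given $(r,s')$. Otherwise put this mass on $(r,h')$, for some $h'$ compatible with $s'$. The sum $\sum\sqrt{pq}$, with $p$ the environment's law, does not decrease under this lifting. So the distance from the lift to $\nu(h,a)$ is at most $d(q,\nu^\phi(h,a))$. The induction hypothesis now gives
$$\mathsf R_\lambda\big(\nu^\phi(h,a),r+U_i\big)\ge\mathsf R_\lambda\big(\nu(h,a),r+\tilde U_i\big)-4i\lambda/n.$$
Maximizing over $a$ completes the induction. By Lemma 2, $g\ge\rho^\star-5\lambda/n$, which proves the first claim.

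*The debt.* Consider an active step $t$, and write $b_t:=b(s_{t-1},a_t)$. By (5), (3) and (9),
$$g+U(s_{t-1})\le\mathsf R_{4\lambda}\big(\nu^\phi(h_{t-1},a_t),r+U\big)+8\lambda/n+12\lambda b_t.$$
The debt therefore increases by at most
$$g-\kappa-r_t\le U(s_t)-U(s_{t-1})+Z_t+12\lambda b_t.\tag{10}$$

Each pair ends a run by the count criterion at most $1+\log_2\ell$ times. So the candidate has at most $S_jAL$ runs. In each run the terms involving $U$ telescope to at most $12\lambda$.

At the $i$-th visit of a pair we have $i\le2\max\{1,N(s,a)\}$, and hence $b_t\le2S_j|\mathcal R|L/i$. This gives $\sum_tb_t\le2S_j^2A|\mathcal R|L^2$. Summing (10), the debt never exceeds
$$12\lambda S_jAL+4\lambda L+24\lambda S_j^2A|\mathcal R|L^2\le B.\qquad\square$$

### 5.3 Regret analysis and choice of parameters

Fix $j$, $\varepsilon$ and $\sigma$ as in the theorem. Consider the first $\ell'\le\ell$ steps of an episode of length $\ell$. We claim that the rewards of these steps satisfy
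$$\ell'\rho^\star-\sum r_t\le C'\big(\sigma\varepsilon\ell'+\sigma^2w_j\sqrt\ell+L^3\sqrt\ell\big)\tag{11}$$
for an absolute constant $C'$.

If $\sqrt\ell<8000\sigma w_j$, then (11) is trivial. Otherwise, let $n$ be the largest element of $\mathbb D$ with
$$n\le\min\big\{\varepsilon^{-2},\ \ell/(8000\sigma w_j)^2\big\}.$$
Choose $\lambda\in\mathbb D$ with $4000\sigma\sqrt n\le\lambda<8000\sigma\sqrt n$. Then
$$\lambda\le\sqrt\ell/w_j,\qquad \lambda/n=O\big(\sigma\varepsilon+\sigma^2w_j/\sqrt\ell\big).$$
If $8\lambda/n>1$, then (11) is again trivial. Otherwise $(j,\lambda,8\lambda/n)$ is a candidate, and Lemma 4 applies to it. Every active candidate then promises at least $\rho^\star-13\lambda/n$.

No candidate's debt ever exceeds $B+1$. Summing first over $\lambda$, then over $j$ and over the at most $L$ values of $\kappa$, gives $\sum(B+1)\le140L^3\sqrt\ell$. The left side of (11) is thus at most $13\lambda\ell'/n+140L^3\sqrt\ell$, which proves the claim.

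Episodes that begin by time $T$ have $\ell\le2T$. Summing (11) over them bounds $T\rho^\star-\sum_tr_t$ as in the theorem. Finally, let $n$ be the largest element of $\mathbb D$ not exceeding $\min\{T,\varepsilon^{-2}\}$. By subadditivity and (1),
$$V_T(h_0)-T\rho^\star\le\lceil T/n\rceil\psi(n)\le2T\sigma/\sqrt n\le3\sigma(\varepsilon T+\sqrt T).\qquad\square$$

## 6 Proof of Theorem 3

Lemma 1 bounds the effect of a perturbation in terms of $\sigma$. A change of the remote past is itself a perturbation, so the lemma yields a bound on $\sigma$ in terms of itself.

Put $\eta_n:=\sqrt n\,\mathrm{var}_n$. All sums over $n$ or $M$ in this section run over $\mathbb D$. Fix $M\in\mathbb D$ with $M\ge k$, and let $m\le M$.

**Histories with the same window.** Suppose that $\phi^{(k)}(h)=\phi^{(k)}(h')$. An agent starting at $h'$ keeps an imagined history $\tilde h_t$, with $\tilde h_0=h$. It plays an optimal first action for $V_{m-t}(\tilde h_t)$, and appends this action and the real outcome to $\tilde h_t$. If the result is not in $\mathcal H$, it replaces it by the real history.

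This is a perturbed path whose rewards are the real rewards. At time $t$, the real and imagined histories agree under $\phi^{(k+t)}$. Hence $d(q_t,\nu_t)\le\mathrm{var}_{k+t}$.

Split the times $0\le t<m$ into blocks $[n-k,2n-k)$, with $n\in\mathbb D$ and $k\le n\le M$. Apply Lemma 1 to each nonempty block, conditionally on the past, with the remaining horizon and with $\beta\le\eta_n^2\le\eta_n$. The bounds telescope to
$$V_m(h)-V_m(h')\le\Gamma:=2000\sum_{k\le n\le M}\eta_n\big(\sqrt n\,\sigma(n)+\psi(M)\big).$$

**Arbitrary histories.** Let $h$ have length at least $k$. From any $h'$, steer to the window $\phi^{(k)}(h)$ in expected time at most $D_k$. Shortening the horizon by one step costs at most one unit of reward, so $V_m(h')\ge V_m(h)-\Gamma-D_k$. The value of a history shorter than $k$ exceeds the supremum over the other histories by at most $k$. Therefore $\psi(M)\le k+D_k+\Gamma$.

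Since $2000\sum_{n\ge k}\eta_n\le\frac12$, it follows that
$$\psi(M)\le2(k+D_k)+4000\sum_{k\le n\le M}\eta_n\sqrt n\,\sigma(n).$$
This also holds for $M<k$, because $\psi(M)\le M$. Divide by $\sqrt M$, sum over $M\le x$, and use $\sum_{M\ge n}M^{-1/2}\le3.5/\sqrt n$. We obtain
$$\sigma(x)\le7(k+D_k)+0.14\,\sigma(x).$$
As $\sigma(x)$ is finite, this gives $\sigma(x)\le9(k+D_k)$ for every $x$. □

## 7 Proofs of Theorems 2 and 4

In this section, actions and observations are $\pm1$ and rewards are $0$ or $1$. The observation and the reward of a step are conditionally independent. We use that Bernoulli laws with parameters $p,q\in[\frac14,\frac34]$ satisfy $d^2\le2(p-q)^2$.

### 7.1 Amplifying a small bias

Let $n\in\mathbb D$. Take weights $c_m\ge0$, indexed by $m\in\mathbb D$ with $m\le n$, whose sum is at most $1$. Let the conditional mean of $r_t$ be
$$\frac12+\frac14\sum_mc_m\,\mathrm{sgn}(o_{t-m}+\dots+o_{t-1}),\tag{12}$$
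where $\mathrm{sgn}(0):=0$ and $o_u:=0$ for $u\le0$.

**Lemma 5.** *If $o_{t-n},\dots,o_{t-1}$ are independent with mean $\mu\ge0$, and $n\mu^2\le\frac14$, then $\mathbb E\,r_t\ge\frac12+\frac\mu8\sum_mc_m\sqrt m$.*

*Proof.* Let $X$ be a sum of $m$ of these signs. The likelihood ratio with respect to fair signs is $(1-\mu^2)^{m/2}e^{\vartheta X}$, where $\vartheta:=\operatorname{artanh}\mu\ge\mu$. By symmetry,
$$\mathbb E_\mu\,\mathrm{sgn}X=(1-\mu^2)^{m/2}\,\mathbb E_0\sinh(\vartheta|X|)\ge\tfrac{\sqrt3}2\,\mu\,\mathbb E_0|X|.$$
Hölder's inequality and $\mathbb E_0X^4\le3m^2$ give $\mathbb E_0|X|\ge\sqrt{m/3}$. Hence $\mathbb E_\mu\,\mathrm{sgn}X\ge\mu\sqrt m/2$. □

### 7.2 Proof of Theorem 2

Let $n$ be the largest element of $\mathbb D$ not exceeding $\varepsilon^{-2}$, and put $\mu:=\varepsilon/2$. Interpolate $\Psi$ linearly between the points $0,1,2,4,\dots,n$, and continue it as a constant. The resulting concave function is at most $\Psi$, and it has the form
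$$F(x)=\sum_mc_m\min\{x,m\},\qquad c_m\ge0,\quad\sum_mc_m=1.$$
Since $F=\Psi$ at the interpolation points, summing two geometric series gives
$$\sum_{k\in\mathbb D,\,k\le n}\frac{\Psi(k)}{\sqrt k}=\sum_mc_m\sum_{k\in\mathbb D,\,k\le n}\frac{\min\{k,m\}}{\sqrt k}\le6\sum_mc_m\sqrt m.\tag{13}$$

For a sequence of signs $\theta=(\theta_t)$, consider the environment with rewards (12) in which $o_t$ has conditional mean $\mu\theta_ta_t$. Let $\phi$ record the last $n$ observations. Then $\varepsilon(\phi)^2\le2\mu^2\le\varepsilon^2$.

The mean (12) is nondecreasing in every observation, so $a_t=\theta_t$ is optimal from every history. Couple the optimal trajectories from two histories so that they have the same future observations. The $m$-th term of (12) then differs only during the first $m$ steps. Hence $\mathrm{sp}(V_x)\le F(x)/2$, and $\psi\le\Psi$.

By Lemma 5, for every $\theta$,
$$\liminf_T\frac{V_T(h_0)}T\ge\frac12+\frac\varepsilon{16}\sum_mc_m\sqrt m.$$
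Now draw the $\theta_t$ as independent fair signs. Whatever the learner does, the observations are independent fair signs, so its average reward tends to $\frac12$ almost surely. By Fubini's theorem, the same is true for some fixed $\theta$. Together with (13), this proves the theorem. □

### 7.3 Proof of Theorem 4(a) and (b)

The condition $\inf_k v_{2k}/v_k>0$ has two consequences. The sequence $v_k$ is at least inverse polynomial in $k$. Also, changing $k$ by a constant factor changes $v_k$ by at most a constant factor.

**Upper bound.** In $\mathcal E(v)$, repeating the actions of a target window shows that $D_k\le k16^k$. If $\sum_k v_k/\sqrt k<\infty$, Theorem 3 therefore bounds $\sigma(\infty)$ uniformly over the class.

Take $j:=\lfloor\frac1{24}\log_2T\rfloor$, so that $S_j\le2\cdot8^j\le2T^{1/8}$. Theorem 1 with $\varepsilon=v_j$ gives expected regret
$$O\big(Tv_j+T^{3/4}\log^2T\big)=O\big(Tv_{\lceil\log T\rceil}\big).$$

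**Lower bound.** Put $P:=\lceil3\log_2T\rceil$ and $\mu:=v_P/2$. Let $n$ be the largest element of $\mathbb D$ not exceeding $v_P^{-2}$. Use the rewards (12) with $c_m:=v_m-v_{2m}$ for $m<n$, and $c_n:=v_n$.

For a word $z\in\{\pm1\}^P$, let $o_t$ have conditional mean $\mu$ if $(a_{t-P+1},\dots,a_t)$ is a cyclic shift of $z$, and mean $0$ otherwise. Consider two histories with the same last $k$ steps. Their reward probabilities differ by at most $\frac12\sum_{m>k}c_m\le v_k/2$. Their observation probabilities agree if $k\ge P$, and differ by at most $v_k/4$ otherwise. So the environment belongs to $\mathcal E(v)$.

Run a given learner for $T$ steps in the environment where all observations are fair. It earns $T/2$ in expectation, and it plays cyclic shifts of at most $TP$ words. Thus there is a word $z$ of which it plays a shift with probability at most $TP2^{-P}\le P/T^2$. The fair environment and that of $z$ coincide until this happens. In the environment of $z$, the learner therefore earns at most $T/2+P/T$ in expectation.

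An informed agent repeats $z$. By Lemma 5 it earns at least
$$\frac T2+(T-P-n)\,\frac\mu8\sum_mc_m\sqrt m.$$
Here $P+n=o(T)$, and summation by parts gives $\sum_mc_m\sqrt m\ge\frac14\sum_mv_m\sqrt m$. For large $T$ it follows that
$$\mathfrak R_T(v)\ge\frac{Tv_P}{100}\sum_{m\in\mathbb D,\ m\le v_P^{-2}}v_m\sqrt m.$$
The sum is at least $v_1$, which completes (a). If $\sum_kv_k/\sqrt k=\infty$, the sum tends to infinity with $T$, which proves (b). □

### 7.4 Proof of Theorem 4(c)

We construct two environments in which the first action has a permanent effect. Put $\theta:=a_1$ in one of them and $\theta:=-a_1$ in the other. Write $y^0_t:=2r_t-1$ and $y^1_t:=o_t$.

Fix a large $i_0$. For $i\ge i_0$, put
$$\alpha_i:=16\cdot2^{-i}\sqrt{\log i},\qquad m_i:=4^{i_0}+\dots+4^i,\qquad m_{i_0-1}:=0.$$
For $e\in\{0,1\}$, the conditional mean of $y^e_t$ is $\sum_{i\equiv e}\alpha_i\chi_i(t)$, with congruences taken modulo $2$. The signs $\chi_i(t)$ equal $\theta$ for $t\le m_i$. For $t>m_i$, with $e\equiv i+1$, they are
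$$\chi_i(t):=\mathrm{sgn}\sum_{u=t-4^i}^{t-1}\Big(y^e_u-\sum_{i'<i,\ i'\equiv e}\alpha_{i'}\chi_{i'}(u)\Big).\tag{14}$$

**Membership in $\mathcal E(v)$.** By induction on $i$, for $t>m_i$ the value $\chi_i(t)$ is a fixed function of the preceding $m_i$ steps. If $i$ is the least index with $m_i>k$, then
$$\mathrm{var}_k\le\sqrt2\sum_{i'\ge i}\alpha_{i'}\le5\alpha_i.$$
By the hypothesis on $v$, this is at most $v_{2\cdot4^i}\le v_k$ once $i_0$ is large. For large $i_0$ we also have $\sum_i\alpha_i\le\frac12$, so every outcome has probability at least $1/16$.

**Persistence of $\theta$.** Fix $t$ and $\theta$, and let $J_i:=[t-m_{i-1},t]\cap\{1,2,\dots\}$. Call level $i$ *good* if, for $e\equiv i+1$, the conditionally centered variables $y_u^e$ sum to less than $4^i\alpha_{i+1}$ in absolute value over every subinterval of $J_{i+1}\setminus\{t\}$. This set has at most $2\cdot4^i$ elements. By the maximal Azuma–Hoeffding inequality, level $i$ fails to be good with probability at most
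$$2\exp(-4^i\alpha_{i+1}^2/16)=2(i+1)^{-4}.$$
So all levels are good with probability at least $\frac34$.

On this event, $\chi_i=\theta$ on $J_i$ for every $i$, by downward induction. The claim holds by definition when $m_i\ge t$. Suppose it holds above level $i$, and consider a time in $J_i$ that exceeds $m_i$. The sum in (14) then runs over a subinterval of $J_{i+1}\setminus\{t\}$. The higher levels contribute a term of sign $\theta$ and size at least $4^i\alpha_{i+1}$, and the centered noise is smaller. This completes the induction.

Consequently, for every $t$,
$$\mathbb E[\theta y^0_t\mid\theta]\ge\zeta:=\tfrac12\sum_{i\text{ even}}\alpha_i>0.$$
Actions after the first have no effect, so $\theta=-1$ costs at least $\zeta$ per step. In one of the two environments, the learner causes $\theta=-1$ with probability at least $\frac12$. Hence $\mathfrak R_T(v)\ge\zeta T/2$, and the upper bound $T$ is trivial. □

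## 8 Outlook

Theorems 1 and 2 settle the approximation term up to an absolute constant. We do not claim that the factor $\sigma^2w_j$ in the estimation term is optimal. When $\sum_kv_k/\sqrt k$ diverges but Theorem 4(c) does not apply, our results give only a lower bound on the minimax regret. Finally, the error of a model is a supremum over all histories. It would be useful to require accuracy only on the histories that good policies visit.
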